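# Existence of Archard's constant for elastic contact with self-affine Gaussian surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an elastic half-space or membrane pressed against a periodic Gaussian surface with a power-law spectrum, Hurst exponent $0<H<1$ and a sharp short-wave cutoff. We prove that the contact area is asymptotically equal to a constant $\kappa\in(0,\infty)$ times the reduced load, that is, the load divided by the root mean square pressure of full contact. The reduced load tends to zero but remains large compared with the squared shortest wavelength. In addition, either the roll-off wave number is bounded or the load is not small on the roll-off scale. The convergence is in mean, so that the law holds for typical individual surfaces. The contact pressure has a limiting probability density. Both this density and $\kappa$ depend only on $H$ and on the elastic operator.

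*Keywords:* random obstacle problem, rough contact, Archard's law, contact area, log-concavity

*2020 MSC:* 74M15, 35R35, 35R60, 60G60

## 1. Introduction

Rough elastic solids touch on a small fraction $X$ of their nominal area. Archard [1] argued that roughness on many scales makes $X$ proportional to the load, which is the classical explanation of the laws of dry friction. For a half-space with contact modulus $E^*$, mean pressure $f$ and root mean square slope $h'$, the law is written as $X\approx\kappa_*f/(E^*h')$. Models of independent asperities [2, 3] give $\kappa_*=\sqrt{2\pi}$, and Persson's diffusion approximation [4] gives $\sqrt{8/\pi}$. Simulations give values near $2$ [5, 6, 7]. Other simulations find that the coefficient keeps changing with the load and with the width of the spectrum [8, 9], and whether it settles at a constant is still discussed [10].

Bierig and Chernov [11, Sect. 5.4] treat the contact area of a membrane on a self-affine obstacle as a random variable. They compute its probability density for one fixed band of wave numbers. This raises the question of what the distribution becomes when the band is widened. The closest rigorous work known to us concerns convex envelopes of self-similar processes in one dimension, where it determines the dimension of the contact set [12, 13]. We know of no proof that the coefficient exists for self-affine surfaces with $H<1$ and the full elastic interaction.

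The purpose of this work is to prove that it does. We take a periodic Gaussian surface with the spectrum used in [11], with roll-off wave number $q_l$ and largest wave number $N$. The elastic operator is $(-\Delta)^{\alpha/2}$ with $1\le\alpha\le2$. Let $p$ be the pressure, $\Lambda$ the contact set and $\sigma$ the root mean square pressure of full contact. Theorem 2 provides a constant $\kappa=\kappa(\alpha,H)\in(0,\infty)$ such that

$$
\sup_U\ \mathbb E\Big|\,\sigma\,|\Lambda\cap U|-\kappa\int_Up\,dx\Big|=o(f),\tag{1}
$$

where $U$ ranges over deterministic Borel sets. In particular, $\sigma X/f\to\kappa$ in mean. This holds for fixed $q_l$ and $f$ as $N\to\infty$, and more generally whenever $N^{-2}\ll f/\sigma\ll1$ and $\min\{q_l,q_l^{\alpha-H}/f\}$ is bounded. Under the same conditions the distribution of $p/\sigma$ over $\Lambda$ converges to a deterministic density.

Estimates up to constant factors cannot exclude that $\sigma X/f$ oscillates or stays random. One has to show that the contact at short wavelengths forgets the load and the long waves. We show that this happens on top of an exceptionally high asperity. There, a local form of the $L^1$ contraction property [14] makes the pressure almost independent of the surroundings. Such an asperity has a probability bounded below on every scale, and a martingale argument concludes. Ratio limits obtained from a loss of memory across scales are familiar in critical percolation [15, 16], where the decoupling comes from planar topology. Our preparatory estimates combine log-concavity with the mass transport principle [17].

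The paper is organized as follows. Section 2 introduces the model and the tools. Section 3 contains a priori estimates that are uniform over the scales. In Section 4 we prove the loss of memory and the convergence of generalized moments of the pressure. Section 5 derives the results on the contact area.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $\alpha$, $H$ and the constant $C_0$ of Assumption 1, and $a\asymp b$ if $a\lesssim b\lesssim a$. Further dependence of constants is shown by subscripts.

## 2. Preliminaries

### 2.1. Contact with a rough random obstacle

Fix $1\le\alpha\le2$ and $0<H<1$. Let $D=\mathbb R^2/2\pi\mathbb Z^2$ carry the Lebesgue measure normalized to mass one, and let $|y|$ be the distance of $y$ from $0$. Put $\hat h(q)=\int he^{-iq\cdot x}dx$ and $L=(-\Delta)^{\alpha/2}$. Given a smooth obstacle $\psi$ and a load $f>0$, we seek a continuous $u$ and a bounded $p$ with

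$$
p=Lu+f,\qquad p\ge0,\qquad u\ge\psi,\qquad p\,(u-\psi)=0.\tag{2}
$$

The case $\alpha=2$ is the membrane, and $\alpha=1$ is the frictionless half-space with $E^*=2$. Note that $\int p=f$. We set

$$
g=u-\psi,\qquad \Lambda=\{g=0\},\qquad X=|\Lambda|,\qquad P=f+L\psi .
$$

Then $p=P+Lg$, so the gap and the pressure depend only on $P$. We denote them by $g[P]$ and $p[P]$.

For $1\le Q\le N$ and $q\in\mathbb Z^2$ let

$$
S_Q(q)=\max(|q|,Q)^{-2-2H}\quad\text{if }0<|q|\le N,\qquad S_Q(q)=0\quad\text{otherwise}.
$$

The obstacle $\psi$ is the centred Gaussian field with spectrum $S=S_{q_l}$, that is, $\mathbb E[\psi(x)\psi(y)]=\sum_qS(q)\cos q\cdot(x-y)$. We define

$$
\sigma=\Big(\frac{\pi}{\alpha-H}\Big)^{1/2}N^{\alpha-H},\qquad t=\frac f\sigma .
$$

**Assumption 1.** *The parameters $(q_l,N,f)$ run through a sequence along which $t\to0$, $tN^2\to\infty$ and, for some $C_0\ge1$,*

$$
\min\{q_l,\ q_l^{\alpha-H}/f\}\le C_0.\tag{3}
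$$

Limits and the word "eventually" refer to this sequence. Assumption 1 implies $N/q_l\to\infty$, and hence $\operatorname{Var}P(0)/\sigma^2\to1$. For the half-space, the coefficient of the introduction is therefore $\kappa_*=2\kappa$. The second alternative in (3) admits arbitrarily large samples of a given surface under a given physical pressure.

### 2.2. Penalization and comparison

For $\varepsilon>0$ we replace the hard wall by an exponential repulsion, as is also done in [6]:

$$
P+Lg=p=e^{-g/\varepsilon}.\tag{4}
$$

Problem (2) is referred to as the case $\varepsilon=0$.

**Lemma 1.** *Let $P$ be smooth and periodic with positive mean. For each $\varepsilon\ge0$ there is a unique solution, and $0\le p\le\max P$. For $\varepsilon>0$ it is smooth in $x$ and $P$. As $\varepsilon\to0$ it converges to the solution of (2), $g$ uniformly and $p$ in $L^1$. For all $\varepsilon\ge0$:*

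*(a) $g[P](x)$ is convex and nonincreasing in $P$, and $p[P]$ is nondecreasing in $P$.*

*(b) $\|g[P+Lh]-g[P]\|_\infty\le2\|h\|_\infty$.*

*(c) For two data $P^1,P^2$ and smooth $\varphi\ge0$,*

$$
\int\varphi\,(p^1-p^2)_+\le\int\varphi\,(P^1-P^2)_++\int|L\varphi|\,(g^2-g^1)_+ .\tag{5}
$$

*This holds on the torus. It also holds on $\mathbb R^2$ for compactly supported $\varphi$, and then the periods of $P^1$ and $P^2$ may differ.*

*Proof.* Let $\varepsilon>0$. If $P+Lw\ge e^{-w/\varepsilon}$, then $w\ge g$, since at a positive maximum of $g-w$ we would have $0\le L(g-w)<0$. The same comparison holds for subsolutions.

In terms of $u$, the constants $\pm\|\psi\|_\infty-\varepsilon\ln f$ are a super- and a subsolution. Monotone iteration and elliptic regularity give a smooth solution between them. It depends smoothly on $P$ because $L+p/\varepsilon$ is invertible. At a minimum of $g$ we have $Lg\le0$, whence $p\le\max P$.

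Since the exponential is convex, a convex combination of solutions is a supersolution for the combined data. Further, $g[P]$ is a supersolution for every larger datum, and $g[P]-h+\|h\|_\infty$ is one for $P+Lh$. This proves (a) and (b).

For (c), put $w=g^2-g^1$. Then $Lw=P^1-P^2-(p^1-p^2)$ and $\{w>0\}=\{p^1>p^2\}$. For smooth convex $j$ we have $Lj(w)\le j'(w)Lw$. Test this with $\varphi$ and let $j(w)\to w_+$.

Applied to translates, (b) shows that the gaps are equicontinuous, and (5) with $\varphi=1$ shows that the pressures are relatively compact in $L^1$. Since $g\ge-\varepsilon\ln\max P$ and $pg=-\varepsilon p\ln p$, every limit as $\varepsilon\to0$ solves (2). Two solutions of (2) satisfy

$$
\int(u-u')L(u-u')=\int(u-u')(p-p')\le0 .
$$

So $u-u'$ is constant and $p=p'$. The constant is zero because $\int p(u-u')=0$. Properties (a)–(c) pass to the limit. □

These bounds justify letting $\varepsilon\to0$ in the expectations below. For $\varepsilon>0$ the function $g[P](x)$ is convex and of linear growth in $\psi$, which also justifies differentiation under the expectation.

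For $\varepsilon=0$ we use the representative $p(x)=\liminf_{\tau\downarrow0}\tau^{-1}\int_0^\tau(e^{-vL}p)(x)\,dv$. It agrees with $p$ at Lebesgue points, commutes with translations and vanishes outside $\Lambda$. From $p=P+Lg$ we get

$$
p(x)=P(x)-\limsup_{\tau\downarrow0}\tau^{-1}(e^{-\tau L}g)(x),\qquad x\in\Lambda.\tag{6}
$$

**Lemma 2.** *Let $\varepsilon=0$. On the contact set of $P$ we have $p[P]\le P$, and $p[P+\beta]\ge\beta$ for every smooth $\beta\ge0$. The set $\{(P,a):g[P](0)=0,\ p[P](0)\ge a\}$ is convex.*

*Proof.* Use (6), Lemma 1(a) and the positivity of $e^{-\tau L}$. For the last claim, the zero set of a nonnegative convex function is convex, and an upper limit of convex functions is convex. □

### 2.3. Gaussian tools

A field $\psi$ with finitely supported spectrum $S$ is a standard Gaussian vector in the space of real trigonometric polynomials with frequencies in $\operatorname{supp}S$, normed by $\|h\|_S^2=\sum|\hat h(q)|^2/S(q)$. Gradients of functionals refer to this norm. We use the following facts for functionals $F,F'$ of at most exponential growth, locally Lipschitz where they are differentiated.

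* **Integration by parts and shifts** [18]. We have $\mathbb E[\partial_hF]=\mathbb E[F\langle h,\psi\rangle_S]$. With $Z_h=\exp(\langle h,\psi\rangle_S-\|h\|_S^2/2)$,
$$
\mathbb E[Z_hF]=\mathbb EF(\psi+h),\qquad \mathbb E[Z_h^2F]=e^{\|h\|_S^2}\,\mathbb EF(\psi+2h).\tag{7}
$$
* **Covariance bounds.** If $\psi'$ is an independent copy, then $\operatorname{Cov}(F,F')=\int_0^1\mathbb E\langle\nabla F(\psi),\nabla F'(v\psi+\sqrt{1-v^2}\,\psi')\rangle\,dv$. Hence
$$
\operatorname{Var}F\le\mathbb E|\nabla F|^2,\qquad|\operatorname{Cov}(F,F')|\le\operatorname{Lip}(F')\,\mathbb E|\nabla F|.\tag{8}
$$
* **Prékopa's theorem** [19]. Marginals of log-concave functions are log-concave.
* **Hargé's inequality** [20]. If a probability measure $\mathbb Q$ has mean $b$ and a log-concave density with respect to the law of $\psi$, then $\mathbb E^{\mathbb Q}F(\psi-b)\le\mathbb EF(\psi)$ for every convex $F$.

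## 3. A priori analysis

### 3.1. Mean response of the pressure

In this subsection $\varepsilon>0$, and no constant depends on $\varepsilon$. Put $V=p/\varepsilon$ and $T=V(L+V)^{-1}$. By (4), the derivative of $p[P]$ in a direction $\beta$ is $T\beta$. The operator $L+V$ has a positive symmetric Green function and maps $1$ to $V$. Hence $T$ preserves positivity and integrals. Moreover $TL=V-V(L+V)^{-1}V$, so the derivative with respect to the obstacle is

$$
\partial_hp(x)=TLh(x)=\int\big(h(x)-h(x+y)\big)K(x,y)\,dy,\qquad K(x,y)=K(x+y,-y)\ge0.\tag{9}
$$

In particular,

$$
\int w\,TLh=\frac12\iint\big(w(x)-w(x+y)\big)\big(h(x)-h(x+y)\big)K(x,y)\,dy\,dx.\tag{10}
$$

Define the even function $J(y)=\mathbb EK(0,y)/f$ and

$$
\lambda(q)=\int(1-\cos q\cdot y)J(y)\,dy,\qquad I(Q)=\int\min(1,Q^2|y|^2)J(y)\,dy .
$$

By stationarity, $\mathbb ET$ is the convolution with a probability measure. By (9), its multiplier at $q\ne0$ is $f|q|^{-\alpha}\lambda(q)$.

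Let $\mathbb Q=f^{-1}p(0)\,\mathbb P$. Its density is log-concave by Lemma 1(a). Integration by parts gives its mean,

$$
b(y)=f^{-1}\mathbb E[p(0)\psi(y)]=\sum_qS(q)\lambda(q)\cos q\cdot y.\tag{11}
$$

Thus $fS(q)\lambda(q)=\mathbb E[\hat p(q)\overline{\hat\psi(q)}]$, where $|\hat p(q)|\le f$. Altogether, for $0<|q|\le N$,

$$
0\le\lambda(q)\le\min\big\{2I(|q|),\ |q|^\alpha/f,\ S(q)^{-1/2}\big\}.\tag{12}
$$

**Proposition 1.** *Suppose that (3) holds, that $N\ge4q_l$, and that $N$ exceeds an absolute constant. Then $I(Q)\lesssim Q^H$ for $1\le Q\le N$. In particular, $\lambda(q)\lesssim|q|^H$ for $|q|\le N$.*

*Proof. Step 1: lattice sums and long waves.* Let $A_Q=\{q\in\mathbb Z^2:Q/2\le|q|\le Q\}$. For $Q$ above an absolute constant $\bar Q$, this set contains a lattice square of side $n\asymp Q$. Summing the geometric series over that square gives $|\sum e^{iq\cdot y}|\le n^2(1-c\min(1,n^2|y|^2))$. Hence

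$$
\sum_{A_Q}(1-\cos q\cdot y)\asymp Q^2\min(1,Q^2|y|^2),\qquad\sum_{A_Q}\lambda(q)\asymp Q^2I(Q).\tag{13}
$$

For a unit vector $e$, the strip $|q\cdot e|\le\delta Q$ contains $O(\delta Q^2+Q)$ points of $A_Q$, and $\lambda\le2I(Q)$ at each of them. Choosing $\delta$ small and enlarging $\bar Q$, we get

$$
\sum_{A_Q}(q\cdot e)^2\lambda(q)\gtrsim Q^4I(Q).\tag{14}
$$

Put $Q_*=\max(2q_l,\bar Q)$, so that $2Q_*\le N$. For $Q\le2Q_*$ the assertion follows from (13), the monotonicity of $I$ and (12). Here we use the third bound in (12) if $q_l\le C_0$, and the second one otherwise.

*Step 2: a weighted estimate.* Let $Q_*\le Q\le N$ and $z=Q^{-H}I(Q)$. The function $h(y)=Q^H\sum_{A_Q}S(q)\cos q\cdot y$ satisfies $\|h\|_S\lesssim1$ and $h(0)-h(y)\asymp Q^{-H}\min(1,Q^2|y|^2)$. By (9),

$$
\int\min(1,Q^2|y|^2)K(0,y)\,dy\asymp Q^H\partial_hp(0).
$$

Under $\mathbb Q$, the variable $\langle h,\psi\rangle_S$ has mean $\mathbb E[\partial_hp(0)]/f\asymp z$. Its variance is $\lesssim1$ by Hargé's inequality. For $F\ge0$, integration by parts now yields

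$$
\mathbb E\Big[F\int\min(1,Q^2|y|^2)K(0,y)\,dy\Big]\lesssim fQ^H\Big((1+z)\|F\|_{L^2(\mathbb Q)}+\mathbb E^{\mathbb Q}|\partial_hF|\Big).\tag{15}
$$

*Step 3: one annulus.* Let $O=\{1/(2Q)<|y|\le1/Q\}$ and $m(\psi)=Q^H\sup_{y\in O}(\psi(y)-\psi(0))$. By (11) and (14), $m(b)\le-cz$. Since $\mathbb E|\psi(x)-\psi(y)|^2\lesssim|x-y|^{2H}$, Dudley's bound and Gaussian concentration [18] give $\mathbb Ee^{2m}\lesssim1$. The functional $m$ is sublinear, so Hargé's inequality gives $\mathbb E^{\mathbb Q}e^{2m}\lesssim e^{-2cz}$. Also $|\partial_hm|\lesssim1$.

The symmetry of $K$ and stationarity imply

$$
\mathbb E\big[K(0,y)1_{\{\psi(y)\le\psi(0)\}}\big]=\mathbb E\big[K(0,-y)1_{\{\psi(-y)\ge\psi(0)\}}\big].
$$

Therefore $f\int_OJ\le2\,\mathbb E[1_{\{m\ge0\}}\int_OK(0,y)\,dy]$. Applying (15) with $F=e^m$, we obtain

$$
\int_OJ\lesssim Q^H(1+z)e^{-cz}\lesssim Q^H.\tag{16}
$$

*Step 4: the innermost disc.* Take $Q=N$. Differentiating (4) in $x$ gives $\partial_ip=TL\partial_i\psi$. By (10), (11) and (12),

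$$
\tfrac12\mathbb E\int|\nabla\psi(y)-\nabla\psi(0)|^2K(0,y)\,dy=\mathbb E\int\nabla\psi\cdot\nabla p=f\sum_q|q|^2S\lambda\lesssim fzN^{2-H}.\tag{17}
$$

For $|y|\le1/N$, (14) gives

$$
-y\cdot(\nabla b(y)-\nabla b(0))=\sum_qS\lambda\,(q\cdot y)\sin(q\cdot y)\gtrsim zN^{2-H}|y|^2 .
$$

With $Y=N^{H-2}\sup_{|y|\le1/N}|\nabla^2(\psi-b)(y)|$, it follows that

$$
z^2N^2|y|^2\lesssim N^{2H-2}|\nabla\psi(y)-\nabla\psi(0)|^2+Y^2N^2|y|^2,\qquad|y|\le1/N .
$$

We have $|\partial_hY|\lesssim1$. We also have $\mathbb E^{\mathbb Q}Y^4\lesssim1$, by Hargé's inequality, the Sobolev embedding on the disc and the bounds $\mathbb E|\nabla^k\psi|^2\lesssim N^{2k-2H}$ for $2\le k\le4$.

Multiply the last display by $K(0,y)/f$, integrate and take expectations. By (17), and by (15) with $F=Y^2$, the quantity $I_0=\int_{|y|\le1/N}N^2|y|^2J$ satisfies $z^2I_0\lesssim(1+z)N^H$. Since also $I_0\le zN^H$, we conclude that $I_0\lesssim N^H$.

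*Step 5: summation.* Apply (16) to all $Q'=2^{-i}N\ge Q_*$, and bound the remaining outer region by Step 1. For $Q_*\le Q\le N$ this gives

$$
I(Q)\lesssim Q^2N^{H-2}+\sum_{Q'}\min(1,Q^2/Q'^2)\,Q'^H+Q_*^H\lesssim Q^H.\qquad□
$$

### 3.2. Pressure and gap

From now on $\varepsilon=0$ unless stated otherwise. For a trigonometric polynomial $\beta$ with frequencies $|q|\le N$ put

$$
[\![\beta]\!]=\frac{|\hat\beta(0)|}f+\sum_{q\ne0}|q|^{H-\alpha}|\hat\beta(q)| .
$$

For $\varepsilon>0$, Proposition 1 gives $\|\mathbb ET\beta\|_\infty\lesssim f[\![\beta]\!]$.

**Corollary 1.** *Under the hypotheses of Proposition 1:*

*(a) $\mathbb Ep(0)^2\lesssim f(f+\sigma)$.*

*(b) $\mathbb E[p(0)g(y)]\lesssim f|y|^H$.*

*(c) $\mathbb Eg(0)\lesssim q_l^{-H}(q_l^{\alpha-H}/f)^{H/2}$.*

*(d) If $\hat\beta(0)\ge0$, then $\mathbb E\,p[P+\beta](x)\le f\exp(C[\![\beta]\!])$ for almost every $x$.*

*Proof.* Formula (11) persists for $\varepsilon=0$, with coefficients $0\le\lambda(q)\lesssim\min(|q|^H,|q|^\alpha/f)$.

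(a) By Lemma 2, $\mathbb Ep(0)^2\le\mathbb E[p(0)P(0)]=f^2+f\sum|q|^\alpha S\lambda$, and the sum is $\lesssim\sigma$.

(b) We have $\int p(x)(u(x+y)-u(x))\,dx=-\sum|q|^\alpha|\hat u(q)|^2(1-\cos q\cdot y)\le0$. Since $pg=0$, it follows that $\mathbb E[p(0)g(y)]\le f(b(0)-b(y))\lesssim f|y|^H$.

(c) Since $\int\psi=0$, we have $\int p\psi=\int pu\ge f\int u=f\int g$. Hence $\mathbb Eg(0)\le\sum S\lambda$. Now use $\lambda(q)\lesssim|q|^H(|q|^{\alpha-H}/f)^{H/2}$. The resulting series converges because $\alpha-H<2$.

(d) For $\varepsilon>0$, the function $v\mapsto\mathbb E\,p[P+v\beta](x)$ is log-concave by Lemma 1(a) and Prékopa's theorem. At $v=0$ it has value $f$ and derivative $\mathbb ET\beta(x)$. Bound its logarithm by the tangent at $0$ and let $\varepsilon\to0$. □

### 3.3. Adding a high asperity

Fix a smooth even function $0\le\chi\le1$, supported in the unit disc, with $\chi(0)=1$ and nonnegative Fourier transform. For $Q\ge1$ let

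$$
k_Q(x)=\sum_q\chi(q/Q)\,e^{iq\cdot x}\Big/\sum_q\chi(q/Q).
$$

By Poisson summation $k_Q\ge0$. Moreover $\int k_Q\asymp Q^{-2}$ and $0\le1-k_Q(x)\le Q^2|x|^2/2$.

Adding a positive multiple of $k_Q$ to $P$ can only close the gap, but it changes the load. The next lemma replaces this operation by a shift of the obstacle.

**Lemma 3.** *Let Assumption 1 hold, and fix $\zeta\ge1$ and $R\ge M\ge1$. Put*

$$
Q=N/\zeta,\qquad s=Q^{\alpha-H},\qquad\beta=Ms\,k_{Q/\sqrt M}.
$$

*Then $|\beta-Ms|\le s$ for $|x|\le1/Q$. Eventually there is a trigonometric polynomial $h$ with frequencies $0<|q|\le Q$ such that $\|h\|_S\le C_M$, $\|h\|_{S_Q}\le C_{M,R}$ and, for almost every $x$,*

$$
\mathbb E\,p[P+\beta](x)+\mathbb E\,p[P+2Lh](x)\le C_Mf,\tag{18}
$$

$$
\mathbb E\big|p[P+\beta]-p[P+Lh]\big|(x)\le C_MR^{-H/2}f.\tag{19}
$$

*The constants do not depend on $\zeta$.*

*Proof.* The first claim follows from the bound on $1-k_Q$. Let $\beta'$ be the multiple of $k_{Q/R}$ with the same integral as $\beta$, and let $h=L^{-1}(\beta-\beta')$ have mean zero.

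We have $\hat\beta(0)\asymp M^2sQ^{-2}$, and $\hat\beta(0)/f\to0$ because $tN^2\to\infty$. Also $\sum_{0<|q|\le Q'}|q|^{H-\alpha}\lesssim Q'^{\,2+H-\alpha}$ for all $Q'$. Hence, eventually,

$$
[\![\beta]\!]\lesssim M^2,\qquad[\![\beta']\!]\lesssim M^2R^{-H},
$$

and Corollary 1(d) gives (18).

Since $\chi$ is smooth and even,

$$
|\hat h(q)|\lesssim M^2sQ^{-2}|q|^{-\alpha}\min(1,R^2|q|^2/Q^2)\le M^2sQ^{-2}\max(|q|,Q/R)^{-\alpha}.
$$

This yields $\|h\|_{S_Q}^2\lesssim M^4R^{2\alpha}$. Eventually $q_l\le Q/R$, and then

$$
\|h\|_S^2\lesssim M^4s^2Q^{-4}\sum_{|q|\le Q}\max(|q|,Q/R)^{2+2H-2\alpha}\lesssim M^4,
$$

because $2+2H-2\alpha>-2$.

Finally, $\beta=Lh+\beta'$ with $\beta'\ge0$. By monotonicity, (7) and the Cauchy–Schwarz inequality, the left side of (19) equals

$$
\mathbb E\big[Z_h\,(p[P+\beta']-p[P])(x)\big]\le\big(\mathbb E\,p[P+\beta'](x)-f\big)^{1/2}\big(e^{\|h\|_S^2}\,\mathbb E\,p[P+2Lh+\beta'](x)\big)^{1/2}.
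$$

Corollary 1(d), applied to both factors, gives (19). □

## 4. Convergence of generalized moments of the pressure

Throughout this section Assumption 1 holds. We fix $\Theta\in C^1[0,\infty)$ with $\Theta(0)=0$ and $|\Theta'|\le1$, and write $\theta(p)=\sigma\Theta(p/\sigma)$. Thus $\theta$ is 1-Lipschitz and $|\theta(p)|\le p$.

Fix $n$ and put $Q_j=4^{-j}N$ for $0\le j\le n$. Eventually $Q_n\ge q_l$. Realize $\psi$ as a sum of independent stationary Gaussian fields with the spectra

$$
S-S_{Q_n},\quad S_{Q_n}-S_{Q_{n-1}},\quad\dots,\quad S_{Q_1}-S_{Q_0},\quad S_{Q_0}.
$$

The partial sums give decompositions $\psi=\psi_j+\omega_j$. Here $\omega_j$ has spectrum $S_{Q_j}$, and $\psi_j$ contains only frequencies below $Q_j$. Let $\mathcal F_j$ be generated by $\psi_j,\dots,\psi_n$. It is independent of $\omega_j$. Define

$$
r_j(x)=\frac{\mathbb E[\theta(p(x))\mid\mathcal F_j]}{\mathbb E[p(x)\mid\mathcal F_j]},\qquad\delta_j^2=f^{-1}\mathbb E\big[p(0)\,(r_{j-1}(0)-r_j(0))^2\big],
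$$

with $0/0=0$. Under $f^{-1}p(0)\mathbb P$, the sequence $r_n(0),\dots,r_0(0)$ is a martingale bounded by one. Therefore

$$
\sum_{j=1}^n\delta_j^2\le1.\tag{20}
$$

We denote by $\varphi_Q\ge0$ a fixed smooth even bump, rescaled to have support in $|x|\le1/Q$ and integral one. Then $\int|L\varphi_Q(y)|\,(1+Q^H|y|^H)\,dy\lesssim Q^\alpha$.

### 4.1. Reference problems

For $j\ge1$ and $M\ge1$ write $Q=Q_j$ and $s=Q^{\alpha-H}$. Let $(g_M,p_M)$ be the solution for the datum $Ms+L\omega_j$, in which the long waves are replaced by a constant load. This is our model with roll-off $Q$ and load $Ms$. By stationarity and Corollary 1(c),

$$
\mathbb Ep_M(x)=Ms,\qquad\mathbb Eg_M(x)\lesssim Q^{-H}M^{-H/2}.\tag{21}
$$

Put $\mu_{j,M}=\mathbb E\theta(p_M(0))/(Ms)\in[-1,1]$. This number depends on $(q_l,N,f)$ only through $N$.

**Lemma 4.** *For fixed $j$ and $M$, $\mu_{j,M}$ converges as $N\to\infty$.*

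*Proof.* Multiply lengths by $N$ and divide pressures by $\sigma$. The datum becomes a stationary Gaussian field on $\mathbb R^2$ with period $2\pi N$. Its mean does not depend on $N$. Its covariance is a Riemann sum that converges locally uniformly. By (21), the mean of the rescaled gap is at most $C_j$.

Fix a radius $\ell$. The covariance operators on $L^2(\{|x|\le\ell\})$ converge in Hilbert–Schmidt norm and their traces converge. Hence their square roots converge in Hilbert–Schmidt norm. The data $P^1,P^2$ for two large values of $N$ can therefore be coupled so that $\mathbb E\int_{|x|\le\ell}|P^1-P^2|$ is arbitrarily small.

Apply (5) on $\mathbb R^2$ in both directions, with a bump of radius $\ell$ and integral one. By stationarity of each field,

$$
|\mathbb E\Theta(p^1(0))-\mathbb E\Theta(p^2(0))|\le o(1)+C_j\ell^{-\alpha}.
$$

Since $\ell$ is arbitrary, the Cauchy criterion holds. □

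### 4.2. Loss of memory

Fix $1\le j\le n$. Keep the notation $Q,s$, and abbreviate $\mathcal F=\mathcal F_j$, $\varphi=\varphi_Q$ and $P^\flat=f+L\psi_j$. The influence of the long waves near the origin is measured by the $\mathcal F$-measurable variable

$$
\Gamma=s^{-2}\int\varphi\,(P^\flat)^2+s^{-1}\int|L\varphi|\;\mathbb E[g\mid\mathcal F].
$$

**Lemma 5.** *Eventually $\mathbb E[\Gamma\int\varphi p]\lesssim f$, with a constant independent of $j$ and $n$.*

*Proof.* Let $\varepsilon>0$. The weight $p(x)/f$ is log-concave in $(\psi_j,\omega_j)$. Under this weight, $L\psi_j(y)$ has a mean of modulus at most $\sum_{|q|\le Q}|q|^\alpha S\lambda\lesssim s$, computed as in (11). By Hargé's inequality its variance is at most $\sum_{|q|\le Q}|q|^{2\alpha}S\lesssim s^2$. Since $f\le s$ eventually, we get $\mathbb E[p(x)P^\flat(y)^2]\lesssim fs^2$. Letting $\varepsilon\to0$ settles the first term of $\Gamma$.

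For the second term, again with $\varepsilon>0$, regard $F=\int\varphi p$ and $g(y)$ as functions of $\omega_j$. If $\|h\|_{S_Q}\le1$, the Cauchy–Schwarz inequality on each frequency band gives

$$
\|h\|_\infty\lesssim Q^{-H},\qquad|h(x)-h(x+y)|\lesssim\sum_{i=0}^jQ_i^{-H}\min(1,Q_i|y|).
$$

By Lemma 1(b), $\operatorname{Lip}g(y)\lesssim Q^{-H}$. Next, $\int|\varphi(x)-\varphi(x+y)|\,dx\lesssim\min(1,Q|y|)$. Thus (10) and Proposition 1 yield

$$
\mathbb E|\nabla F|\lesssim f\sum_{i=0}^jQ_i^{-H}\sqrt{I(Q)I(Q_i)}\lesssim f\sum_{i=0}^j(Q/Q_i)^{H/2}\lesssim f.
$$

By (8), $\mathbb E|\operatorname{Cov}(F,g(y)\mid\mathcal F)|\lesssim fQ^{-H}$, and this persists for $\varepsilon=0$. Together with Corollary 1(b) we obtain

$$
\mathbb E\big[F\;\mathbb E[g(y)\mid\mathcal F]\big]\lesssim f\,(Q^{-H}+|y|^H).
$$

Integration against $s^{-1}|L\varphi(y)|$ completes the proof. □

The next proposition is the central step. If the martingale hardly moves on one scale, then it is already close to a number that depends neither on the load nor on the long waves.

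**Proposition 2.** *For every $\eta>0$ there are $M\ge1$ and $\delta>0$ with the following property. For each $n$, eventually, every $1\le j\le n$ with $\delta_j\le\delta$ satisfies*

$$
\mathbb E\Big|\,\mathbb E\big[\theta(p(0))-\mu_{j,M}\,p(0)\mid\mathcal F_j\big]\Big|\le\eta f.\tag{22}
$$

*Proof.* Write $r=r_j$ and $\Psi=\mathbb E[p\mid\mathcal F]$. For $B\ge1$ let $G=\{\Gamma\le B\}$. No constant below depends on $j$ or $n$.

*Step 1: comparison on a high asperity.* For $M\ge1$ take $\beta$ from Lemma 3 and put $\tilde p=p[P+\beta]$. The datum $P+\beta$ differs from the reference datum by $P^\flat+\beta-Ms$. Moreover $0\le g[P+\beta]\le g$. Apply (5) in both directions and use (21):

$$
\mathbb E\Big[\int\varphi\,|\tilde p-p_M|\;\Big|\;\mathcal F\Big]\le\int\varphi\,|P^\flat|+s+\int|L\varphi|\big(\mathbb E[g\mid\mathcal F]+\mathbb Eg_M\big)\le C_1s(1+\Gamma).\tag{23}
$$

The constant $C_1$ does not depend on $M$, whereas $p_M$ has mean $Ms$.

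*Step 2: the event $G$.* Use (23) with the particular value $M=C_1(1+B)+1$. On $G$ it gives $\mathbb E[\int\varphi\tilde p\mid\mathcal F]\ge s$. By (18) and Lemma 5,

$$
s\,\mathbb P(G)\le C_Bf,\qquad\mathbb E\Big[1_{G^c}\int\varphi\Psi\Big]\lesssim f/B.\tag{24}
$$

From now on $M\ge1$ is arbitrary again, and $M'=\sqrt M$. Apply (5) with $p^1=p$ and $p^2=p_{M'}$. Jensen's inequality and (21) give

$$
\int\varphi\,(\Psi-M's)_+\le\int\varphi\,(P^\flat-M's)_++\int|L\varphi|\,\mathbb Eg_{M'}\lesssim s\,(1+\Gamma)\,M^{-H/4}.\tag{25}
$$

*Step 3: the asperity hardly changes the ratio.* Let

$$
e(x)=\mathbb E\big[\theta(\tilde p(x))-r(x)\tilde p(x)\mid\mathcal F\big].
$$

Take $R\ge M$ and $h$ from Lemma 3. Define $e'$ like $e$, with $p[P+Lh]$ in place of $\tilde p$. By (19), $\mathbb E|e-e'|(x)\le C_MR^{-H/2}f$.

The increment $\psi_{j-1}-\psi_j$ has spectrum at least $S_Q/2$ on $|q|\le Q$. Let $Z$ be the density in (7) that shifts this increment by $h$. It is $\mathcal F_{j-1}$-measurable, and the shift leaves $\mathcal F$ unchanged. Therefore

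$$
e'=\mathbb E\big[Z\,(\theta(p)-rp)\mid\mathcal F\big]=\mathbb E\big[Z\,(r_{j-1}-r_j)\,p\mid\mathcal F\big].
$$

By (7), (18) and $\|h\|_{S_Q}\le C_{M,R}$, we have $\mathbb E[Z^2p(x)]\le C_{M,R}f$. The Cauchy–Schwarz inequality now shows that, for almost every $x$,

$$
\mathbb E|e(x)|\le\big(C_MR^{-H/2}+C_{M,R}\,\delta_j\big)f.\tag{26}
$$

*Step 4: conclusion.* Since $p_M$ is independent of $\mathcal F$,

$$
Ms\,|\mu_{j,M}-r|=\big|\mathbb E[\theta(p_M)-rp_M\mid\mathcal F]\big|\le|e|+2\,\mathbb E\big[|\tilde p-p_M|\mid\mathcal F\big].\tag{27}
$$

By stationarity, the left side of (22) equals $\mathbb E\int\varphi\Psi|r-\mu_{j,M}|$. This is at most

$$
2\,\mathbb E\Big[1_{G^c}\int\varphi\Psi\Big]+2\,\mathbb E\Big[1_G\int\varphi\,(\Psi-M's)_+\Big]+M's\;\mathbb E\Big[1_G\int\varphi\,|r-\mu_{j,M}|\Big].
$$

By (24), the first term is at most $Cf/B$. By (24) and (25), the second is at most $C_BM^{-H/4}f$. By (27), (23) and (24), the third is at most $\mathbb E\int\varphi|e|+C_BM^{-1/2}f$. With (26), the sum is bounded by

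$$
\big(C/B+C_BM^{-H/4}+C_MR^{-H/2}+C_{M,R}\,\delta_j\big)f .
$$

Choose $B$, $M$, $R$ and $\delta$ in this order. □

### 4.3. Fluctuations due to the short waves

**Lemma 6.** *For fixed $j$, eventually and for all Borel sets $U\subseteq D$,*

$$
\mathbb E\operatorname{Var}\Big(\int_U\theta(p)\;\Big|\;\mathcal F_j\Big)\le\frac{C_jf^2}{tN^2}.
$$

*Proof.* It suffices to treat $\varepsilon>0$. Let $F=\int_U\theta(p)$ and $w=1_U\theta'(p)$, so that $|w|\le1$. The operator $TL$ is bounded and symmetric, so $\partial_hF=\int hv$ with $v=TLw$.

Let $\varphi=\varphi_N$. Then $\hat\varphi(q)\ge\cos1$ for $|q|\le N$. The gradient of $F$ with respect to $\omega_j$ therefore satisfies

$$
|\nabla F|^2=\sum_qS_{Q_j}|\hat v|^2\lesssim Q_j^{-2-2H}\|v*\varphi\|_2^2\le Q_j^{-2-2H}\int\|TL\varphi(\cdot-y)\|_1^2\,dy .
$$

We always have $\|TL\varphi\|_1\le\|L\varphi\|_1\lesssim N^\alpha$. The mean is much smaller. Indeed, $TL\varphi$ has integral zero, and both $TL\varphi$ and $L\varphi$ are nonpositive outside $|x|\le1/N$. Thus $L\varphi\le CN^{2+\alpha}k_N$, and

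$$
\mathbb E\|TL\varphi\|_1=2\,\mathbb E\int_{|x|\le1/N}(TL\varphi)_+\lesssim N^\alpha\|\mathbb ETk_N\|_\infty\lesssim N^\alpha(N^{-2}+t)\lesssim tN^\alpha .
$$

Hence $\mathbb E|\nabla F|^2\le C_j\,t\sigma^2N^{-2}$, and (8) gives the assertion. □

**Theorem 1.** *Let $\Theta\in C^1[0,\infty)$ satisfy $\Theta(0)=0$ and $|\Theta'|\le1$. There is a number $\mu(\Theta)$, depending only on $\Theta$, $\alpha$ and $H$, such that under Assumption 1*

$$
\sup_U\ \mathbb E\Big|\int_U\big(\sigma\Theta(p/\sigma)-\mu(\Theta)\,p\big)\,dx\Big|=o(f).
$$

*Proof.* Given $\eta$, take $M$ and $\delta$ from Proposition 2, and fix $n\ge2/\delta^2$. Consider two late members of the sequence. By (20) there is one index $j\le n$ for which $\delta_j\le\delta$ holds for both. For each of them, (22) gives

$$
\big|f^{-1}\mathbb E\theta(p(0))-\mu_{j,M}\big|\le\eta .
$$

By Lemma 4, the two values of $\mu_{j,M}$ differ by $o(1)$, uniformly in $j\le n$. So $f^{-1}\mathbb E\theta(p(0))$ is a Cauchy sequence, and we call its limit $\mu(\Theta)$. Two sequences satisfying Assumption 1 can be interlaced, so the limit does not depend on the sequence.

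For a late member and $j$ as above we have $|\mu_{j,M}-\mu(\Theta)|\le2\eta$. By (22) and stationarity, the conditional mean of $\int_U(\theta(p)-\mu(\Theta)p)$ given $\mathcal F_j$ has $L^1$ norm at most $3\eta f$. By Lemma 6, applied to $\Theta$ and to the identity, the deviation from this conditional mean is $o(f)$ in $L^2$. This is uniform in $U$ and in $j\le n$. Since $\eta$ is arbitrary, the proof is complete. □

## 5. Contact area and probability density of the pressure

The area corresponds to a function $\Theta$ that jumps at zero, and it includes contact points that carry no pressure. Log-concavity deals with both difficulties.

**Theorem 2.** *Let $1\le\alpha\le2$ and $0<H<1$. There are a constant $\kappa\in(0,\infty)$ and a probability density $\rho$ on $(0,\infty)$, depending only on $\alpha$ and $H$, with the following property. Under Assumption 1, for every bounded continuous $\Phi$ on $[0,\infty)$,*

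$$
\sup_U\ \mathbb E\Big|\,\sigma\int_{\Lambda\cap U}\Phi(p/\sigma)\,dx-\kappa\int_0^\infty\Phi\rho\,da\,\int_Up\,dx\Big|=o(f).\tag{28}
$$

*In particular, (1) holds and*

$$
\mathbb E\Big|\frac{\sigma X}{f}-\kappa\Big|\to0 .
$$

*The density $\rho$ has mean $1/\kappa$, unbounded support and a log-concave tail function $a\mapsto\int_a^\infty\rho$.*

*Proof.* For $a\ge0$ put

$$
\Pi(a)=t^{-1}\,\mathbb P\big(g(0)=0,\ p(0)\ge a\sigma\big).
$$

This function is nonincreasing. It is log-concave by Lemma 2 and Prékopa's theorem. Moreover,

$$
\Pi(0)=\frac{\mathbb EX}t,\qquad\int_0^\infty\Pi\,da=1,\qquad\int_0^\infty a\,\Pi\,da\lesssim1,\qquad f^{-1}\mathbb E\theta(p(0))=\int_0^\infty\Theta'\Pi\,da,
$$

where the third relation is Corollary 1(a).

Take $\beta$ from Lemma 3 with $\zeta=1$, so that $s\asymp\sigma$. By Lemma 2,

$$
p[P+\beta]\ge(M-1)s\,1_\Lambda\quad\text{on the support of }\varphi_N.\tag{29}
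$$

With $M=2$, (29) and (18) give $\Pi(0)\lesssim1$. By Helly's theorem and the bound on the first moment, every subsequence has a further subsequence along which $\Pi$ converges pointwise and in $L^1$. Theorem 1 determines the limit almost everywhere. Thus $\Pi\to\Pi_\infty$ in $L^1$, where $\Pi_\infty$ is nonincreasing and log-concave, has integral one, and depends only on $\alpha$ and $H$.

We show that $\Pi_\infty$ is positive everywhere. Fix $a$ and choose $M$ with $(M-1)s\ge(a+1)\sigma$. By the Cauchy–Schwarz inequality and Corollary 1(a), $\sigma\mathbb EX\ge\sigma f^2/\mathbb Ep(0)^2\gtrsim f$. On the other hand, (29), (19), (7) and (18) give

$$
\sigma\,\mathbb EX\le\mathbb E\int\varphi_N\,(p[P+\beta]-a\sigma)_+\le C_MR^{-H/2}f+C_M\big(f\,\mathbb E(p(0)-a\sigma)_+\big)^{1/2}.
$$

Since $\mathbb E(p(0)-a\sigma)_+=f\int_a^\infty\Pi$, a large $R$ shows that $\int_a^\infty\Pi_\infty>0$. Being log-concave and positive, $\Pi_\infty$ is locally Lipschitz on $(0,\infty)$, and $\Pi\to\Pi_\infty$ pointwise there.

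It remains to treat $a=0$. For small $a>0$ write $\Pi(a)=\Pi(0)e^{-v}$. Log-concavity gives $\Pi(a')\le\Pi(0)e^{-va'/a}$ for $a'\ge a$. Hence

$$
1=\int_0^\infty\Pi\le\Pi(0)\,a\,(1+1/v).
$$

As $\Pi(0)\lesssim1$, this forces $v\lesssim a$, and so $\Pi(0)-\Pi(a)\lesssim a$. Consequently

$$
\Pi(0)\to\kappa:=\Pi_\infty(0+)\in(0,\infty).
$$

The function $\rho=-\Pi_\infty'/\kappa$ is a probability density with the stated properties, and $\mu(\Theta)=\kappa\int\Theta\rho$.

By Theorem 1 and linearity, (28) holds for all test functions in $C_c^1(0,\infty)$. Let $\Phi$ be bounded and continuous, and let $\Theta\in C_c^1(0,\infty)$. The convergence of $\Pi$ on $[0,\infty)$ gives

$$
t^{-1}\,\mathbb E\int_\Lambda|\Phi-\Theta|(p/\sigma)\,dx\to\kappa\int_0^\infty|\Phi-\Theta|\,\rho\,da .
$$

The right side can be made arbitrarily small by the choice of $\Theta$. This proves (28). □

The theorem also describes the whole area–load curve of a single surface. It therefore covers loads that depend on the surface, as they do when a displacement is prescribed.

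**Corollary 2.** *Fix $q_l$, let $N\to\infty$, and write $X(f)$ for the contact area at load $f$. For every $f_0>0$,*

$$
\mathbb E\sup_{0<f\le f_0}|\sigma X(f)-\kappa f|\to0 .
$$

*If $f_N>0$ are random loads, possibly depending on $\psi$, that converge in distribution to a finite random variable $F$, then $\sigma X(f_N)$ converges in distribution to $\kappa F$.*

*Proof.* Every fixed load satisfies Assumption 1, since $t\asymp fN^{H-\alpha}$ and $0<\alpha-H<2$. By Lemma 1(a), $X(f)$ is nondecreasing. The supremum is therefore at most $\kappa f_0/m$ plus the maximum over the loads $if_0/m$, $1\le i\le m$. Apply Theorem 2 and let $m\to\infty$. The second assertion follows because the $f_N$ are tight. □

## 6. Conclusions and discussion

For periodic Gaussian surfaces with the spectrum $S_{q_l}$, and under Assumption 1, Archard's law is an exact asymptotic statement. The coefficient has a limit, and this limit is the same for all admissible loads and roll-off wave numbers. It is attained by typical single surfaces and in every fixed subregion. A dependence of the coefficient on the load or on the bandwidth, as observed in [8, 9], must therefore fade in this regime.

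The result also bears on the density estimation problem of [11]. In the present model, with $H$ and the load prescribed, the distribution of $X/\mathbb EX$ shrinks to a point as the band widens. If the load is random, Corollary 2 identifies the limiting distribution of the rescaled area with that of the total force, up to the factor $\kappa$.

Several questions remain open. The proof gives neither the value of $\kappa$ nor a rate of convergence, and $\kappa$ may change if the sharp cutoff at $N$ is given another shape. The example in [11] has a clamped boundary and fixed amplitudes with random phases. It is not covered here, because our estimates use stationarity and the Gaussian distribution of the Fourier coefficients.

## References

[1] J. F. Archard, Elastic deformation and the laws of friction, Proc. R. Soc. Lond. A 243 (1957) 190–205.

[2] J. A. Greenwood, J. B. P. Williamson, Contact of nominally flat surfaces, Proc. R. Soc. Lond. A 295 (1966) 300–319.

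[3] A. W. Bush, R. D. Gibson, T. R. Thomas, The elastic contact of a rough surface, Wear 35 (1975) 87–111.

[4] B. N. J. Persson, Theory of rubber friction and contact mechanics, J. Chem. Phys. 115 (2001) 3840–3861.

[5] S. Hyun, L. Pei, J.-F. Molinari, M. O. Robbins, Finite-element analysis of contact between elastic self-affine surfaces, Phys. Rev. E 70 (2004) 026117.

[6] C. Campañá, M. H. Müser, M. O. Robbins, Elastic contact between self-affine surfaces: comparison of numerical stress and contact correlation functions with analytic predictions, J. Phys.: Condens. Matter 20 (2008) 354013.

[7] N. Prodanov, W. B. Dapp, M. H. Müser, On the contact area and mean gap of rough, elastic contacts: dimensional analysis, numerical corrections and reference data, Tribol. Lett. 53 (2014) 433–448.

[8] V. A. Yastrebov, G. Anciaux, J.-F. Molinari, From infinitesimal to full contact between rough surfaces: evolution of the contact area, Int. J. Solids Struct. 52 (2015) 83–102.

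[9] V. A. Yastrebov, G. Anciaux, J.-F. Molinari, The role of the roughness spectral breadth in elastic contact of rough surfaces, J. Mech. Phys. Solids 107 (2017) 469–493.

[10] Endorsing and extending the Kolmogorov approach to randomly rough contacts: distributions and spatial correlations of gap, stress, and displacement, preprint, arXiv:2612.43834.

[11] C. Bierig, A. Chernov, Approximation of probability density functions by the Multilevel Monte Carlo Maximum Entropy method, J. Comput. Phys. 314 (2016) 661–681.

[12] Ya. G. Sinai, Statistics of shocks in solutions of inviscid Burgers equation, Comm. Math. Phys. 148 (1992) 601–621.

[13] G. Molchan, The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points, J. Stat. Phys. 167 (2017) 1546–1554.

[14] H. Brezis, W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973) 565–590.

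[15] H. Kesten, The incipient infinite cluster in two-dimensional percolation, Probab. Theory Related Fields 73 (1986) 369–394.

[16] C. Garban, G. Pete, O. Schramm, Pivotal, cluster, and interface measures for critical planar percolation, J. Amer. Math. Soc. 26 (2013) 939–1024.

[17] I. Benjamini, R. Lyons, Y. Peres, O. Schramm, Group-invariant percolation on graphs, Geom. Funct. Anal. 9 (1999) 29–66.

[18] V. I. Bogachev, Gaussian Measures, American Mathematical Society, Providence, RI, 1998.

[19] A. Prékopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335–343.

[20] G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, Probab. Theory Related Fields 130 (2004) 415–440.
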